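# Subsampled quadratic bounds survive truncated solvers

Claude

*Autonomous unpublished manuscript*

## Abstract

Semistochastic quadratic bound (SQB) methods estimate the curvature of a bound on the partition function from a batch that may be far smaller than the dimension, and stop the linear solver after a few iterations. The sampled quadratic is then no longer an upper bound. We ask whether it remains one in the directions that the solver can reach. For logistic regression with Gaussian features, we prove that it does on the span of any $m$ adaptively chosen curvature–vector products, once the curvature is inflated by a factor of order $m^2$. A batch of order $m^3$ suffices, regardless of the dimension, the covariance, the regularization and the current iterate. The factor $m^2$ is optimal. We deduce problem-independent step sizes for unregularized LSQR and for a self-damped conjugate gradient method. No such step size exists for ordinary conjugate gradient, for LSQR on the ridge system, or when the Hessian replaces the bound.

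## 1 Introduction

Fitting a log-linear model requires minimizing an average of log-partition functions. Majorization methods replace these by quadratic upper bounds [2, 3], so that a unit step always decreases the objective. Aravkin, Choromanska, Jebara and Kanevsky [1] adapted this approach to large datasets by computing the gradient and the curvature of the bound on separate random batches. Their experiments use at most 200 points for the curvature, in dimensions up to 47,236, with 5 to 20 iterations of LSQR and a constant step of 1 or 0.1.

As they note, subsampling destroys the bound property. A small batch gives a singular curvature matrix, and an exact solve can overshoot by a factor inversely proportional to the ridge parameter $\eta$. They regard early termination of the solver as a source of regularization, but their convergence theorems concern exact solves. This paper asks: *is the subsampled bound still a bound in the directions that a truncated solver can reach?*

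Subsampled curvature has been combined with truncated solvers at least since [4, 5]. Existing guarantees fall into three groups.

(i) Some allow any batch, but need diminishing steps [1, 6] or a step of order $\eta/L$, where $L$ is the smoothness constant [7].

(ii) Others allow long steps, but need a batch that grows with the condition number [7, 8] or with the effective dimension at the chosen damping level [9].

(iii) The analysis of Newton-MR covers singular systems, provided the sampling error is below the smallest nonzero eigenvalue of the Hessian [10].

Tatzel et al. [11] show that a mini-batch misrepresents curvature along directions computed from that same batch, and propose corrections. In least squares regression, dimension-free results on early stopping are available for prescribed filters such as gradient descent [12, 13]. For data-dependent Krylov polynomials, the bounds of [14] may grow exponentially with the degree. Closest in technique are the query lower bounds for the least eigenvalue of a white Wishart matrix [15]. These concern one hard distribution, whereas we need a statement about every covariance.

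Our answer is as follows. Let $\Sigma$ be the sampled curvature, and let $\hat\lambda$ be its smallest Rayleigh quotient on the span of $m$ products $\Sigma p_1,\dots,\Sigma p_m$. For Gaussian features and a batch of order $m^3$, with high probability,
$$Cm^2(\Sigma+\hat\lambda I)$$
is the curvature of a global upper bound on the expected loss. On the span of the products, $\hat\lambda I$ is dominated by $\Sigma$, so no damping is needed there.

Section 2 describes the setting, and Section 3 proves the bound. Section 4 derives step sizes and a linear rate of convergence. Section 5 shows that the factor $m^2$ is necessary and that several closely related methods fail.

## 2 Quadratic bound methods

Let $x\sim N(0,H)$ in $\mathbb R^d$, with $H\succ0$ arbitrary, and let $y\in\{\pm1\}$ have any conditional law given $x$. The log-linear model with features $yx/2$ has partition function $2\cosh(\theta^\top x/2)$ and objective
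$$\mathcal L_\eta(\theta)=\mathbb E\log(1+e^{-y\theta^\top x})+\tfrac\eta2\|\theta\|^2,\qquad \eta\ge0 .$$
On a batch of $b$ points, the bound computation of [1, 2] returns
$$\Sigma=\frac1b\sum_{j=1}^b\omega(\theta^\top x_j)\,x_jx_j^\top,\qquad \omega(s)=\frac{\tanh(s/2)}{2s},\quad \omega(0)=\tfrac14 .$$
SQB estimates the gradient by a vector $g$ computed on a second batch. It then moves to $\theta-\alpha\xi$, where $\xi$ approximately solves $(\Sigma+\eta I)\xi=g$. We assume that all batches are fresh independent samples, so $\theta$ and $g\neq0$ may be treated as fixed.

Consider any procedure that computes $\Sigma p_1,\dots,\Sigma p_m$, where $p_1\ne0$ is fixed and each $p_k$ is a measurable function of the earlier products. Define
$$\mathcal K=\operatorname{span}(\Sigma p_1,\dots,\Sigma p_m),\qquad \hat\lambda=\min_{0\ne v\in\mathcal K}\frac{v^\top\Sigma v}{v^\top v}.$$
The main example is $\mathcal K_m=\operatorname{span}(\Sigma g,\dots,\Sigma^mg)$. This space lies in the range of $\Sigma$ and need not contain $g$.

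After $l$ iterations from zero on a symmetric system $A\xi=g$:

- conjugate gradient (CG) minimizes $\frac12\xi^\top A\xi-g^\top\xi$ over $\operatorname{span}(g,Ag,\dots,A^{l-1}g)$;
- LSQR [16] minimizes $\|A\xi-g\|$ over $\operatorname{span}(Ag,A^3g,\dots,A^{2l-1}g)$.

We also analyze the following variant of CG, which needs no additional products with $\Sigma$.

> **Algorithm 1: SQB step with self-damped CG**
>
> **Input:** $\theta$, $g$, $\Sigma$, $\eta\ge0$, $l\ge2$, $\alpha>0$.
>
> 1. Run $l$ Lanczos steps to obtain an orthonormal basis $V$ of $\operatorname{span}(g,\dots,\Sigma^{l-1}g)$ and the matrix $V^\top\Sigma V$.
> 2. From this matrix, compute $\hat\lambda$ for the subspace $\mathcal K_{l-1}$.
> 3. Set $\xi=V\big(V^\top\Sigma V+(\hat\lambda+\eta)I\big)^{-1}V^\top g$.
>
> **Output:** $\theta-\alpha\xi$.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

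## 3 The bound property under subsampling

Fix $t\ge1$ and assume, for a sufficiently large absolute constant $C_0$, that
$$b\ge C_0\,m^2(m+t).\tag{1}$$
We will compare two quantities: the damping that makes the sampled quadratic a bound, and the smallest curvature that $m$ products can find.

### 3.1 Preliminary results

Put $R=\|H^{1/2}\theta\|$ and $\beta=1/(2+R)$. The first lemma shows that the weights of the bound have the same scale as a bound for the expected loss, at every $\theta$.

**Lemma 1.** *For all $v\in\mathbb R^d$ and $z\in\mathbb R$,*
$$\mathcal L_\eta(\theta+v)\le\mathcal L_\eta(\theta)+v^\top\nabla\mathcal L_\eta(\theta)+\tfrac12v^\top(\beta H+\eta I)v,\qquad \omega(Rz)\ge\frac{\beta}{2(1+|z|)}.$$

**Proof.** Let $\Phi(s)=\mathbb E\log(2\cosh(\sqrt s\,z/2))$ with $z$ standard normal. Then
$$\mathcal L_0(\theta)=\Phi(\theta^\top H\theta)-\tfrac12\theta^\top\mathbb E[yx].\tag{2}$$
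The derivative $\Phi'(s)=\frac12\mathbb E[z^2\omega(\sqrt s\,z)]$ is nonincreasing, and $2\Phi'(R^2)\le\min\{1/4,1/(2R)\}\le\beta$. Bounding $\Phi$ by its tangent at $R^2$, as in [3], gives the first claim. Since $u\coth u\le1+|u|$, we have $1/\omega(Rz)\le4+2R|z|$, which gives the second. ∎

Let $X$ be the $b\times d$ matrix with rows $(H^{-1/2}x_j)^\top/\sqrt b$. We call a matrix or vector *Gaussian* if, like $X$, it has independent $N(0,1/b)$ entries. Let $w_1=H^{1/2}\theta/R$, or any fixed unit vector if $\theta=0$, and set
$$z=\sqrt b\,Xw_1,\qquad\Omega=\operatorname{diag}(\omega(Rz_j)),\qquad D=\operatorname{diag}(1+|z_j|).$$
Then $\Sigma=H^{1/2}X^\top\Omega XH^{1/2}$, and Lemma 1 gives
$$v^\top\Sigma v\ge\tfrac\beta2\|D^{-1/2}XH^{1/2}v\|^2.\tag{3}$$

We use the parameters
$$r=m+1,\qquad\delta=\frac1r,\qquad\epsilon=\frac\delta{100},\qquad\Delta=1+\sqrt{2(t+\log 12b)},\qquad\Lambda=1+\delta\Delta .$$
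Let $M=H(H+\kappa I)^{-1}$, where $\kappa>0$ solves $\operatorname{tr}M=(1-\delta)b$ if $d>(1-\delta)b$, and $\kappa=0$ otherwise. Thus $\kappa$ is an effective regularization of the kind used for ridge regression [17]. When $\kappa>0$, condition (1) implies $b,d\ge r$.

The next lemma records what the solver learns about $X$. It uses the conditioning technique of Bolthausen [18] and Bayati and Montanari [19].

**Lemma 2.** *Suppose $\kappa>0$. On an enlarged probability space there are matrices $W\in\mathbb R^{d\times r}$ and $U\in\mathbb R^{b\times r}$ with orthonormal columns $w_k$ and $u_k$, and Gaussian matrices $Y\in\mathbb R^{b\times r}$, $G\in\mathbb R^{d\times r}$ and $E\in\mathbb R^{r\times r}$, with the following properties.*

1. *$\mathcal K\subseteq\operatorname{range}(H^{1/2}X^\top U)$, and the first column of $Y$ is $Xw_1$.*
2. *The column $\gamma_i$ of $G$ is independent of $(w_1,\dots,w_i,\gamma_1,\dots,\gamma_{i-1})$.*
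3. *$Q=Y^\top U-E$ is upper triangular, and $X^\top U=G+WQ$.*

**Proof.** Reveal $Xw_1$, which determines $\Omega$, and then $X^\top u_1$ for a fixed unit vector $u_1$. For $k=1,\dots,m$, extend the two orthonormal families by a fixed measurable rule:

- choose $w_{k+1}$ so that $H^{1/2}p_k\in\operatorname{span}(w_1,\dots,w_{k+1})$, and reveal $Xw_{k+1}$;
- choose $u_{k+1}$ so that $\Omega XH^{1/2}p_k\in\operatorname{span}(u_1,\dots,u_{k+1})$, and reveal $X^\top u_{k+1}$.

This determines $\Sigma p_k$, and hence the next query. Property 1 for $\mathcal K$ follows.

Let $P_k$ and $P'_k$ project onto the spans of the first $k$ columns of $W$ and $U$. With auxiliary independent Gaussian vectors $\tilde\zeta_k,\tilde\gamma_k$, define the columns of $Y$ and $G$ by
$$\zeta_k=(I-P'_{k-1})Xw_k+P'_{k-1}\tilde\zeta_k,\qquad\gamma_k=(I-P_k)X^\top u_k+P_k\tilde\gamma_k .$$
Given the revealed products, the compression of $X$ to the orthogonal complements of the queried vectors is still Gaussian. This follows by induction from rotation invariance. Hence each of $\zeta_1,\gamma_1,\zeta_2,\gamma_2,\dots$ is Gaussian and independent of everything revealed or defined before it. This proves property 2, and clearly $\zeta_1=Xw_1$.

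Set $E_{ki}=w_k^\top\gamma_i$ for $k\le i$ and $E_{ki}=\zeta_k^\top u_i$ for $k>i$. These entries are coordinates of fresh Gaussian vectors along previously determined orthonormal directions, so $E$ is Gaussian. By construction $Q_{ki}=0$ for $k>i$. For $k\le i$ we have $u_i^\top Xw_k=u_i^\top\zeta_k$, and therefore
$$X^\top u_i=(I-P_i)\gamma_i+P_iX^\top u_i=\gamma_i+\sum_{k\le i}w_k(\zeta_k^\top u_i-w_k^\top\gamma_i).$$
This is property 3. ∎

For these matrices, write $G^\top MW=N+F$, where $N$ is strictly upper triangular and $F$ is lower triangular.

**Lemma 3.** *Let $Y\in\mathbb R^{b\times r}$ and $G\in\mathbb R^{d\times r}$ be Gaussian, with columns $\zeta_k,\gamma_k$ and $\zeta_1=Xw_1$. With probability at least $1-e^{-t}/3$,*
$$\|Y^\top Y-I\|\le\epsilon,\qquad\Big\|G^\top M^kG-\frac{\operatorname{tr}M^k}{b}I\Big\|\le\epsilon\quad(k=1,2),\qquad|\gamma_1^\top w_1|\le\epsilon,$$
$$\|D\|\le\Delta,\qquad u^\top Du\le4\Lambda\|u\|^2\quad\text{for all }u\in\operatorname{range}(Y).$$
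*For the matrices of Lemma 2, the event may also include $\|E\|,\|F\|\le\epsilon$.*

**Proof.** A union bound gives $\|D\|\le\Delta$ except with probability $e^{-t}/6$. Let $\bar D$ be $D$ with its entries truncated at $\Delta$, and fix unit vectors $a,a'\in\mathbb R^r$.

1. The forms $a^\top Y^\top Ya$ and $a^\top G^\top M^kGa$ are weighted chi-square variables, with weights at most $1/b$ that sum to at most 1.
2. The form $a^\top Y^\top\bar DYa$ is an average of $b$ independent variables, each with mean at most $1+\sqrt3$ and subexponential norm at most $C\Delta$.
3. The variables $\gamma_1^\top w_1$ and $a^\top Ea'$ are $N(0,1/b)$.
4. By property 2, $a^\top Fa'=\sum_ia_i\gamma_i^\top M\sum_{k\le i}a'_kw_k$ has conditionally centered Gaussian increments with variances at most $a_i^2/b$.

By Bernstein's inequality and the subgaussian tail bound, each variable is within $\epsilon/2$ of its mean (within $\epsilon\Delta/2$ in item 2), except with probability $2e^{-cb\epsilon^2}$. Passing to operator norms through a $1/4$-net of size $9^r$ doubles these deviations [20, Chapters 2 and 4]. By (1), the total failure probability $C9^{2r}e^{-cb\epsilon^2}$ is at most $e^{-t}/6$. The estimate on $u^\top Du$ follows from $(3+\epsilon\Delta)/(1-\epsilon)\le4\Lambda$. ∎

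### 3.2 General majorization theory

We first determine how much damping suffices. The result is a weighted form of a standard lower isometry estimate [21]. We use Gordon's inequality in the form of [22, Theorem 3(i)]: for independent Gaussian $X',\zeta,\gamma$, a continuous function $\psi$, and $w',u$ ranging over compact sets,
$$\mathbb P\Big(\min_{w'}\max_u\,[u^\top X'w'+\psi]<a\Big)\le2\,\mathbb P\Big(\min_{w'}\max_u\,\big[\|w'\|\zeta^\top u+\|u\|\gamma^\top w'+\psi\big]\le a\Big).\tag{4}$$

**Lemma 4.** *With probability at least $1-2e^{-t}/3$,*
$$\beta H\preceq\frac{200\Lambda}{\delta^2}\Sigma+\frac{2\beta\kappa}{\delta}I .$$

**Proof.** Condition on $\zeta_1=Xw_1$, and define
$$\mathcal W=\{w:\|w\|=1,\ w_1^\top w\ge0,\ \kappa\,w^\top H^{-1}w\le\delta/2\},\qquad\mathcal U=\{u:\|u\|\le1,\ u^\top Du\le4\Lambda\}.$$
If $\mathcal W$ is nonempty, parametrize it by the component $w'$ of $w$ orthogonal to $w_1$. Apply (4) to the restriction of $X$ to $w_1^\perp$, with $\psi=\sqrt{1-\|w'\|^2}\,\zeta_1^\top u$. The objective on the left of (4) is then $u^\top Xw$.

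On the right, take $\zeta=\zeta_2$ and $\gamma=\gamma_1$ from Gaussian matrices $Y,G$ whose columns other than $\zeta_1$ are fresh. Work on the event of Lemma 3. Given $w\in\mathcal W$, the unit vector $u$ along $(w_1^\top w)\zeta_1+\|w'\|\zeta_2$ belongs to $\mathcal U$. Since $M^{-1}=I+\kappa H^{-1}$,
$$|\gamma_1^\top w|^2\le(\gamma_1^\top M\gamma_1)(w^\top M^{-1}w)\le(1-\delta+\epsilon)(1+\delta/2).$$
The objective on the right is therefore at least
$$\sqrt{1-\epsilon}-\sqrt{(1-\delta+\epsilon)(1+\delta/2)}-\epsilon\ \ge\ \frac\delta4-\frac{5\epsilon}2\ >\ \frac\delta5 .$$

Now integrate (4) over $\zeta_1$. With the stated probability, every $w\in\mathcal W$ satisfies
$$\delta/5\le\max_{u\in\mathcal U}u^\top Xw\le2\sqrt\Lambda\,\|D^{-1/2}Xw\|.$$
Let $v^\top Hv=1$ and $w=H^{1/2}v$. If $w$ or $-w$ lies in $\mathcal W$, then (3) gives $v^\top\Sigma v\ge\beta\delta^2/(200\Lambda)$. Otherwise $2\kappa\|v\|^2/\delta>1$. The claim holds in both cases. ∎

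The main step is to show that the solver cannot find curvature much below this damping level. A small Rayleigh quotient requires cancellation between the two terms of $G+WQ$. The order in which the products are computed makes their interaction nilpotent, which limits the cancellation.

**Lemma 5.** *With probability at least $1-e^{-t}/3$, we have $\hat\lambda\ge c\beta\kappa\delta/\Lambda$.*

**Proof.** We may assume $\kappa>0$. Work with the matrices of Lemma 2, on the event of Lemma 3. Write a nonzero $v\in\mathcal K$ as
$$v=H^{1/2}X^\top u=H^{1/2}(Ga+WQa),\qquad u=Ua .$$

*1. The vector $u$ is not too long.* Let $s=1-\operatorname{tr}(M^2)/b$, so that $\delta\le s\le1$. We have $\|Q\|\le1+2\epsilon$ and
$$\|N\|\le\|MG\|+\|F\|\le\sqrt{1-s+\epsilon}+\epsilon\le1-\frac s2+\frac{3\epsilon}2 .$$
Hence $\|NQ\|\le1-s/4$. The matrix $NQ$ is strictly upper triangular, so $(NQ)^r=0$. Put $J=(1-\delta)I+NQ$. Since $(1-\delta)^r\ge1/4$, the finite Neumann series gives
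$$\|J^{-1}\|\le\sum_{k=0}^{r-1}\frac{(1-s/4)^k}{(1-\delta)^{k+1}}\le\frac{16}s .$$
Now
$$G^\top MH^{-1/2}v=Ja+\big(G^\top MG-(1-\delta)I+FQ\big)a ,$$
and the matrix in parentheses has norm at most $3\epsilon\le s/32$. The left side thus has norm at least $s\|u\|/32$.

On the other hand, $MH^{-1}M=(M-M^2)/\kappa$, so
$$\|G^\top MH^{-1/2}\|^2\le(s-\delta+2\epsilon)/\kappa\le s/\kappa .$$
Combining the two estimates and using $s\ge\delta$,
$$\|u\|^2\le\frac{1024}{\kappa\delta}\|v\|^2.\tag{5}$$

*2. The vector $u$ is close to the range of $Y$.* Split $u=u_\parallel+u_\perp$ along this range and its orthogonal complement. Minimizing over $q$ shows that, for all vectors $p,q$,
$$\kappa\,p^\top Mp\le(p+q)^\top H(p+q)+\kappa\|q\|^2 .$$
With $p=Ga$ and $q=WQa$, this gives
$$(1-\delta-\epsilon)\|u\|^2\le\|v\|^2/\kappa+\|Qa\|^2 .$$
Since $Qa=Y^\top u_\parallel-Ea$, we have $\|Qa\|\le\|u_\parallel\|+\frac32\epsilon\|u\|$, and so $\|Qa\|^2\le\|u_\parallel\|^2+4\epsilon\|u\|^2$. By (5),
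$$\|u_\perp\|^2\le\|v\|^2/\kappa+(\delta+5\epsilon)\|u\|^2\le C\|v\|^2/\kappa.\tag{6}$$

*3. The weights cost a factor $\Lambda$.* By Lemma 3, (5) and (6),
$$u^\top Du\le8\Lambda\|u\|^2+2\Delta\|u_\perp\|^2\le\frac{C\Lambda}{\kappa\delta}\|v\|^2 .$$
The Cauchy–Schwarz inequality and (3) now give
$$\|v\|^4=(u^\top XH^{1/2}v)^2\le(u^\top Du)\,\frac2\beta\,v^\top\Sigma v\le\frac{C\Lambda}{\beta\kappa\delta}\|v\|^2\,v^\top\Sigma v .$$
Dividing by $\|v\|^4$ completes the proof. ∎

**Theorem 1.** *Assume (1), and let*
$$\rho=Cm\big(m+\sqrt{t+\log b}\big)\ge1$$
*with $C$ a sufficiently large absolute constant. For every $d$, $H$, $\theta$ and adaptive choice of $m$ products, with probability at least $1-e^{-t}$ we have $\beta H\preceq\rho(\Sigma+\hat\lambda I)$. Consequently, for all $\eta\ge0$ and $v\in\mathbb R^d$,*
$$\mathcal L_\eta(\theta+v)\le\mathcal L_\eta(\theta)+v^\top\nabla\mathcal L_\eta(\theta)+\frac\rho2\,v^\top\big(\Sigma+(\hat\lambda+\eta)I\big)v.\tag{7}$$
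*For $v\in\mathcal K$, the last term is at most $\rho\,v^\top(\Sigma+\eta I)v$.*

**Proof.** Lemmas 4 and 5 give $\beta H\preceq C\Lambda\delta^{-2}(\Sigma+\hat\lambda I)$, and $\Lambda\delta^{-2}=r(r+\Delta)$. Lemma 1 then gives (7). Finally, $\hat\lambda\|v\|^2\le v^\top\Sigma v$ on $\mathcal K$. ∎

In particular, $\rho=O(m^2)$ whenever $t+\log b=O(m^2)$. At $\theta=0$ the theorem is a statement about ordinary sample covariance matrices: in the span of $m$ products, the sample cannot underestimate the variance by more than a factor of order $\rho$, whatever the population covariance.

## 4 Semistochastic methods with constant step size

### 4.1 Inexact solvers

When $\eta=0$, the LSQR iterate lies in $\mathcal K_{2l-1}$. LSQR minimizes a residual rather than the sampled quadratic, so we must also check that it does not overshoot that quadratic.

**Lemma 6.** *If $A\succeq0$, every LSQR iterate for $A\xi=g$ satisfies $\xi^\top A\xi\le g^\top\xi$, whether or not the system is consistent.*

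**Proof.** Let $\mu$ be the spectral measure of $A^2$ at $g$, restricted to $s>0$. If $\mu$ has at most $l$ atoms, then $\xi=A^+g$ and equality holds.

Otherwise write $\xi=Aq(A^2)g$ with $\deg q<l$, and put $\varphi(s)=1-sq(s)$. By optimality, $\varphi$ is orthogonal to all polynomials of degree below $l$ under $s\,d\mu$. It therefore has $l$ positive roots. As $\varphi(0)=1$, both $\varphi(-u)$ and $q(-u)$ are positive for $u>0$.

For any polynomial $f$ of degree at most $l$, the polynomial $(f(s)-f(-u))/(s+u)$ is orthogonal to $\varphi$. Taking $f=q$ and $f=\varphi$ gives
$$\int\frac{q\varphi}{s+u}\,s\,d\mu=\frac{q(-u)}{\varphi(-u)}\int\frac{\varphi^2}{s+u}\,s\,d\mu\ge0 .$$
Since $s^{-1/2}=\pi^{-1}\int_0^\infty u^{-1/2}(s+u)^{-1}du$, we conclude that $\xi^\top(g-A\xi)=\int\sqrt s\,q\varphi\,d\mu\ge0$. ∎

**Theorem 2.** *Let $\xi$ be computed in one of two ways:*

- *by $l$ iterations of LSQR with $\eta=0$, in which case put $m=2l-1$;*
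- *by Algorithm 1 with any $\eta\ge0$, in which case put $m=l-1$.*

*Assume (1), let $0<\alpha\le1/(4\rho)$, and put $e=g-\nabla\mathcal L_\eta(\theta)$. With probability at least $1-e^{-t}$, we have $g^\top\xi>0$ and*
$$\mathcal L_\eta(\theta-\alpha\xi)\le\mathcal L_\eta(\theta)-\frac\alpha2\,g^\top\xi+\frac12\,e^\top(\beta H+\eta I)^{-1}e .$$

**Proof.** Apply Theorem 1 to $\mathcal K_m$. Put $A=\Sigma+(\hat\lambda+\eta)I\succ0$ and $\Gamma=\beta H+\eta I$, so that $\Gamma\preceq\rho A$.

Algorithm 1 gives $\xi^\top A\xi=g^\top\xi$. For LSQR, Lemma 6 and $\xi\in\mathcal K_m$ give $\xi^\top A\xi\le2g^\top\xi$. In both cases $\xi\ne0$ almost surely, so $0<\xi^\top\Gamma\xi\le2\rho\,g^\top\xi$. By Lemma 1 and Young's inequality, the change in the objective is at most
$$-\alpha g^\top\xi+\alpha e^\top\xi+\tfrac{\alpha^2}2\xi^\top\Gamma\xi\ \le\ -\alpha g^\top\xi+\alpha^2\xi^\top\Gamma\xi+\tfrac12e^\top\Gamma^{-1}e .$$
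The result follows from $2\rho\alpha\le1/2$. ∎

### 4.2 Rates of convergence for logistic regression

**Theorem 3.** *Let $\eta>0$ and $\bar L=4\|H\|+\operatorname{tr}(H)/b+\eta$. Run Algorithm 1 for $K$ iterations with $\alpha=1/(4\rho)$, a fixed curvature batch size satisfying (1), and gradient errors $e_k$. With probability at least $1-2Ke^{-t}$, the gaps $\varepsilon_k=\mathcal L_\eta(\theta^k)-\min\mathcal L_\eta$ satisfy*
$$\varepsilon_{k+1}\le\Big(1-\frac{\eta}{8\rho\bar L}\Big)\varepsilon_k+\frac{\|e_k\|^2}{\eta}\qquad(0\le k<K).$$

**Proof.** Condition on the current iterate and gradient estimate. The Gordon–Chevet bound $\mathbb E\|XH^{1/2}\|\le\sqrt{\|H\|}+\sqrt{\operatorname{tr}(H)/b}$ and Gaussian concentration [20] give
$$\|XH^{1/2}\|\le2\sqrt{\|H\|}+\sqrt{\operatorname{tr}(H)/b},$$
except with probability $e^{-b/2}\le e^{-t}$. As $\omega\le1/4$, it follows that $\|A\|\le2\|\Sigma\|+\eta\le\bar L$.

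The search space of Algorithm 1 contains $g$, so $g^\top\xi\ge\|g\|^2/\bar L$. Strong convexity gives
$$\|g\|^2\ge\tfrac12\|\nabla\mathcal L_\eta(\theta^k)\|^2-\|e_k\|^2\ge\eta\varepsilon_k-\|e_k\|^2 .$$
Substitute these estimates into Theorem 2, use $\alpha/\bar L\le1/\eta$, and take a union bound over $k$. ∎

A gradient batch of size $n_k$ has $\mathbb E\|e_k\|^2\le\operatorname{tr}(H)/n_k$. Geometric growth of $n_k$ therefore gives a linear rate, as in [23]. The iteration count is of order $\rho\bar L/\eta$ up to logarithms, whereas the small-batch guarantee of [7] is quadratic in the condition number. We do not claim a better worst-case rate than tuned gradient descent. The gain is that neither the step size nor the damping requires knowledge of the problem.

## 5 Lower bounds

In this section gradients are exact, and labels follow the logistic model with parameter $\nu\mathbf e_1$, where $\nu>0$ and $\mathbf e_1$ is the first coordinate vector. All covariances are diagonal with $H_{11}=1$. The gradient at the origin is then a nonzero multiple of $\mathbf e_1$, and its norm tends to zero with $\nu$.

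### 5.1 Step size

**Theorem 4.** *Let $H=I$, $d=b$, $\theta=0$, $\eta=0$ and $\mathcal K=\mathcal K_m$. Under (1), the first two statements below hold with probability at least $1-e^{-t}$.*

1. *Inequality (7) fails for some $v\in\mathcal K_m$ whenever $\rho<m^2/72$.*
2. *If $l=m+1$, $\alpha\ge C/l^2$ and $\nu$ is small enough, Algorithm 1 increases the loss.*
3. *If $l\ge32$, $\alpha\ge C/l$ and $\nu$ is small enough, the LSQR step increases the loss with probability tending to one as $b\to\infty$.*

**Proof.** Here $\Sigma=X^\top X/4$. Golub–Kahan bidiagonalization started at $g$ gives an orthonormal basis $V$ of $\operatorname{span}(g,\dots,\Sigma^mg)$, with first column $g/\|g\|$, such that $\|XVa\|=\|Ba\|$. The $r\times r$ matrix $B$ is upper bidiagonal, and its entries have laws $\chi_k/\sqrt b$ with $b-m\le k\le b$ [24].

By (1), with the stated probability they all lie within $1/(2m)$ of 1. Then $\|B-B_0\|\le1/m$, where $B_0$ is the bidiagonal matrix of ones. The singular values of $B_0$ are $2\cos(k\pi/(2r+1))$ for $k=1,\dots,r$.

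*Part 1.* The second smallest singular value of $B$ is at most $3\pi/(2m+3)+1/m\le6/m$. Since $\mathcal K_m$ is a hyperplane in the range of $V$, it contains a unit vector $v$ with $\hat\lambda\le v^\top\Sigma v\le9/m^2$. The Hessian at the origin is $I/4$, so (7) for small multiples of $v$ requires $18\rho/m^2\ge1/4$.

For the other two parts, (2) gives
$$\mathcal L_0(-\alpha\xi)-\mathcal L_0(0)=\Phi(\alpha^2\|\xi\|^2)-\Phi(0)-\alpha g^\top\xi,\qquad\Phi'(0)=\tfrac18 .$$
Provided $\|\xi\|/\|g\|$ is bounded, this is positive for small $\nu$ whenever $\alpha>10\,g^\top\xi/\|\xi\|^2$. The last ratio does not depend on $\|g\|$, so we normalize $\|g\|=1$.

*Part 2.* Write $\xi=Va$. Its norm is bounded in terms of $l$, because the nonzero entries of $B$ lie in $[1/2,3/2]$. We have
$$g^\top\xi=a_1=\tfrac14\|Ba\|^2+\hat\lambda\|a\|^2=\max_{f\ne0}\frac{f_1^2}{\frac14\|Bf\|^2+\hat\lambda\|f\|^2}.$$
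The choice $f_k=(-1)^k(l+1-k)$ has $\|Bf\|\le3\sqrt l$ and $\hat\lambda\|f\|^2\le36l$. Hence $a_1\ge l/39$. Setting $a_{l+1}=0$,
$$a_1^2=\sum_{k=1}^l(a_k+a_{k+1})(a_k-a_{k+1})\le2\|B_0a\|\|a\|\le4\sqrt{a_1}\,\|a\|+\frac2m\|a\|^2 .$$
Therefore $\|a\|^2/a_1\ge\min\{a_1^2/64,\ ma_1/4\}\ge cl^2$.

*Part 3.* As $b\to\infty$, the moments of the spectral measure of $\Sigma$ at $g$ converge in probability to those of the Marchenko–Pastur law
$$d\mu=\frac2\pi\sqrt{\frac{1-\lambda}\lambda}\,d\lambda\quad\text{on }[0,1].$$
Thus $g^\top\xi\to\int p\,d\mu$ and $\|\xi\|^2\to\|p\|^2$, with norms of functions taken in $L^2(\mu)$. Here $\varphi=1-\lambda p$ has least norm among even polynomials of degree at most $2l$ that equal 1 at zero.

Put $h=1/(2l+1)$ and $\tau=64h\le1$. The Chebyshev competitor $(-1)^lhT_{2l+1}(\lambda)/\lambda$ is bounded in absolute value by $\min\{1,h/\lambda\}$. Hence $\|\varphi\|^2\le2\sqrt h=\sqrt\tau/4$.

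Since $\mu([0,\tau])\ge\sqrt\tau$, the function $\lambda p$ has norm at least $\tau^{1/4}/2$ on $[0,\tau]$, so $\|p\|\ge\tau^{-3/4}/2$. Splitting the integral at $\tau$,
$$\int p\,d\mu\le C\tau^{1/4}\|p\|+\int_\tau^1\frac{1+|\varphi|}\lambda\,d\mu\le C\tau^{1/4}\|p\|+C\tau^{-1/2}\le C\tau\|p\|^2 .$$
As $\tau\le32/l$, the claim follows. ∎

The exponent 2 is therefore optimal in Theorem 1 and for Algorithm 1. For LSQR, our results place the largest problem-independent step between orders $l^{-2}$ and $l^{-1}$. We have not closed this gap.

### 5.2 Comparator methods

In [1], CG and LSQR are treated as interchangeable. The next result separates them, and also separates the bound from the Hessian.

**Theorem 5.** *Fix $\nu=1$, $\alpha>0$ and $2\le l\le b$.*

1. *For every $\eta>0$ there is a covariance with $\|H\|=1$ for which the following holds with probability at least $0.8$. One step from $\theta=0$, computed by $l$ iterations of CG or LSQR on $(\Sigma+\eta I)\xi=g$, takes the objective from $\log2$ to at least $c\alpha/\eta$.*
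2. *For $\eta=0$ and CG, the objective after one step from $\theta=0$ tends to infinity in probability along a sequence of covariances with $\|H\|=1$.*
3. *Let $d=1$ and $\eta=0$, and replace $\Sigma$ by the sampled Hessian. For either method of Theorem 2, $\mathcal L_0(\theta-\alpha\xi)/\mathcal L_0(\theta)\to\infty$ almost surely as $\theta\to\infty$.*

**Proof.** By (2), $\log(2\cosh(u/2))\ge|u|/2$ and the presence of label noise, every $v$ satisfies
$$\mathcal L_\eta(v)\ge c|v_1|.\tag{8}$$

*Part 1.* Take $H=\operatorname{diag}(1,\frac bnI_n)$ and let $n\to\infty$. Put $\zeta=X\mathbf e_1$ and $s=\|\zeta\|^2$. Then $XHX^\top\to\zeta\zeta^\top+I$ almost surely, so
$$\mathbf e_1^\top\Sigma^k\mathbf e_1\to4^{-k}s(1+s)^{k-1}\qquad(k\ge1).$$
These are the moments of a measure with mass $1/(1+s)$ at zero and the remaining mass at $(1+s)/4$.

Let $A=\Sigma+\eta I$. Two iterations of either solver admit a residual polynomial that vanishes at both limiting eigenvalues of $A$. By optimality and $A\succeq\eta I$, we obtain $\|\xi-A^{-1}g\|\to0$. Hence
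$$\lim_{n\to\infty}|\xi_1|\ge\frac{\|g\|}{(1+s)\eta}.$$
Here $\|g\|$ is an absolute constant, and $s\le10$ with probability at least $0.9$. Now take $n$ large and apply (8).

*Part 2.* Use the same covariances. For CG, $g^\top\xi$ is the maximum of $2g^\top v-v^\top(\Sigma+\eta I)v$ over a space that does not depend on $\eta$. Its value at $\eta=0$ therefore dominates its value at every $\eta>0$. By Part 1, $|\xi_1|\to\infty$, and (8) applies.

*Part 3.* For $\theta>0$ the sampled Hessian is at most $b^{-1}\sum_jx_j^2e^{-\theta|x_j|}$, while the gradient tends to $\mathbb E[|x|\mathbf 1\{yx<0\}]>0$. In one dimension, damping by $\hat\lambda$ only halves the step. So $\xi$ grows exponentially in $\theta$, whereas $\mathcal L_0(\theta)\le\log2+\theta$. The claim follows from (8). ∎

Part 1 shows that, in the worst case, two iterations on the ridge system already force the step size of order $\eta$ associated with exact solves. The ridge term lets LSQR leave the range of $\Sigma$, and this removes the protection it has at $\eta=0$.

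## 6 Conclusions

We have shown that the subsampled quadratic bound remains valid, up to an optimal factor of order $m^2$, on the span of $m$ curvature–vector products. The smallest curvature found in that span is enough damping to extend the bound to all of $\mathbb R^d$. Neither the batch size nor the resulting step size depends on the dimension, the conditioning or the iterate.

The analysis covers two labels, centered Gaussian features and fresh samples, and its constants are far from optimized. It does not certify the experiments of [1], which use finite datasets and LSQR with $\eta>0$. Open questions include the exact exponent for LSQR, whether a batch of order $m$ suffices, and extensions to non-Gaussian features and to more than two labels.

## References

[1] A. Aravkin, A. Choromanska, T. Jebara and D. Kanevsky. Semistochastic quadratic bound methods. arXiv:1309.1369, 2013.

[2] T. Jebara and A. Choromanska. Majorization for CRFs and latent likelihoods. *NIPS*, 2012.

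[3] T. Jaakkola and M. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing*, 2000.

[4] J. Martens. Deep learning via Hessian-free optimization. *ICML*, 2010.

[5] R. Byrd, G. Chin, W. Neveitt and J. Nocedal. On the use of stochastic Hessian information in optimization methods for machine learning. *SIAM J. Optim.*, 2011.

[6] J. Wang and A. Choromanska. SGB: Stochastic gradient bound method for optimizing partition functions. arXiv:2011.01474, 2020.

[7] R. Bollapragada, R. Byrd and J. Nocedal. Exact and inexact subsampled Newton methods for optimization. arXiv:1609.08502, 2016.

[8] F. Roosta-Khorasani and M. Mahoney. Sub-sampled Newton methods. *Math. Program.*, 2019.

[9] Z. Frangella, P. Rathore, S. Zhao and M. Udell. PROMISE: Preconditioned stochastic optimization methods by incorporating scalable curvature estimates. arXiv:2309.02014, 2023.

[10] Y. Liu and F. Roosta. Convergence of Newton-MR under inexact Hessian information. arXiv:1909.06224, 2019.

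[11] L. Tatzel, B. Mucsányi, O. Hackel and P. Hennig. Debiasing mini-batch quadratics for applications in deep learning. *ICLR*, 2025.

[12] J. Wu, P. Bartlett, S. Kakade, J. Lee and B. Yu. Risk comparisons in linear regression: Implicit regularization dominates explicit regularization. arXiv:2509.17251, 2025.

[13] C. Cheng. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254, 2026.

[14] T. Lu, G. Goodhill and H. Hu. Optimal spectral shrinkage via Krylov approximation. arXiv:2611.02122, 2026.

[15] M. Braverman, E. Hazan, M. Simchowitz and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

[16] C. Paige and M. Saunders. LSQR: An algorithm for sparse linear equations and sparse least squares. *ACM Trans. Math. Software*, 1982.

[17] C. Cheng and A. Montanari. Dimension free ridge regression. arXiv:2210.08571, 2022.

[18] E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model. *Comm. Math. Phys.*, 2014.

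[19] M. Bayati and A. Montanari. The dynamics of message passing on dense graphs, with applications to compressed sensing. *IEEE Trans. Inform. Theory*, 2011.

[20] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[21] G. Raskutti, M. Wainwright and B. Yu. Restricted eigenvalue properties for correlated Gaussian designs. *JMLR*, 2010.

[22] C. Thrampoulidis, S. Oymak and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

[23] M. Friedlander and M. Schmidt. Hybrid deterministic-stochastic methods for data fitting. *SIAM J. Sci. Comput.*, 2012.

[24] J. Silverstein. The smallest eigenvalue of a large dimensional Wishart matrix. *Ann. Probab.*, 1985.
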